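\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algo}{Algorithm}

\title{Massively Parallel Maximal Matching\\ When Triangle-Free Induced Subgraphs Are Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximal matching in the \emph{Massively Parallel Computation} (\MPC{}) model with $O(n^\epsilon)$ space per machine, for any constant $\epsilon\in(0,1)$. For graphs of arboricity $\alpha$, Behnezhad, Derakhshan, Hajiaghayi and Karp gave an algorithm with $O(\sqrt{\log\alpha}\cdot\log\log\alpha+\log^2\log n)$ rounds and $\Ot(m)$ total space. Ghaffari, Grunau and Jin lowered the second term to $\log\log n$. A single clique of polynomial size turns both bounds into $\Ot(\sqrt{\log n})$.

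We show that $\alpha$ can be replaced by the largest arboricity $\tau$ of a \emph{triangle-free induced subgraph}. With high probability, a maximal matching can be found in $O(\sqrt{\log\tau}\cdot\log\log\tau+\log\log n)$ rounds with the same space. Always $\tau\le\alpha$, and $\tau$ is constant on chordal graphs, line graphs, claw-free graphs and disk graphs, whose arboricity can be linear in $n$. On these classes we obtain $O(\log\log n)$ rounds, an exponential improvement over the arboricity bound. The same holds whenever the induced bipartite subgraphs have bounded arboricity.

The core of the result is a deterministic reduction to arboricity $(\tau\log n)^{O(1)}$ that takes $O(\log\log n)$ rounds and linear total space. One of its steps uses the unrestricted local computation of the model. We obtain no improvement on triangle-free inputs, where $\tau=\alpha$, and none for maximal independent set.
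\end{abstract}

\section{Introduction}

The \emph{Massively Parallel Computation} (\MPC{}) model \cite{KSV,GSZ} describes systems that process a large input on many machines in synchronous rounds. Maximal matching and maximal independent set (MIS) are two of its standard benchmarks. With $O(n)$ space per machine, a maximal matching of an $n$-vertex graph can be found in $O(\log\log n)$ rounds \cite{BHH}. In the \emph{truly sublinear} regime of $O(n^\epsilon)$ space per machine, the best published bound for general graphs is still the $\Ot(\sqrt{\log n})$ of Ghaffari and Uitto \cite{GU}.

Sparse graphs can be handled much faster. The \emph{arboricity} $\alpha(G)$ is the least number of forests that cover the edges of $G$. Behnezhad, Derakhshan, Hajiaghayi and Karp \cite{BDHK}, and independently Brandt, Fischer and Uitto \cite{BFU}, solve both problems in $O(\sqrt{\log\alpha}\cdot\log\log\alpha+\log^2\log n)$ rounds. Ghaffari, Grunau and Jin \cite{GGJ} improved this to $O(\sqrt{\log\alpha}\cdot\log\log\alpha+\log\log n)$. Fischer, Giliberti and Grunau \cite{FGG} gave a deterministic algorithm with $O(\log\alpha+\log\log n)$ rounds.

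These bounds charge for every dense subgraph. For matching this seems wasteful, since the vertices of a clique can be paired up in any way. On the other hand, cliques may overlap, may be too large for a machine, and may be hidden among other edges. This leads to the following question.

\begin{quote}\itshape
Which subgraphs really have to be sparse for maximal matching to be fast in the truly sublinear regime?
\end{quote}

\paragraph{Parametrizing by triangle-free arboricity.} We show that it is enough for the triangle-free induced subgraphs to be sparse. Define
\[
\tau(G)=\max\{\alpha(G[U]) \;:\; U\subseteq V(G),\ G[U]\text{ has no triangle}\}.
\]
We compute a maximal matching in $O(\sqrt{\log\tau}\cdot\log\log\tau+\log\log n)$ rounds. Since $\tau\le\alpha$, this is never worse than the bound of \cite{GGJ}.

The gap between $\tau$ and $\alpha$ is large on many familiar classes. The \emph{inductive independence number} \cite{YB} of $G$ is the least $\beta$ for which the vertices can be ordered so that none has more than $\beta$ pairwise non-adjacent later neighbors. Neighborhoods in a triangle-free graph are independent. So every triangle-free induced subgraph of $G$ is $\beta$-degenerate, and $\tau\le\beta$. This gives the following examples, each of which contains all complete graphs.
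\begin{itemize}[itemsep=0pt]
\item Chordal graphs, including interval and split graphs, have $\tau\le1$. Use a perfect elimination order.
\item Claw-free graphs, including line graphs, have $\tau\le2$. More generally, $\tau$ is at most the largest size of an independent set inside a neighborhood.
\item Intersection graphs of balls of arbitrary radii in $\mathbb{R}^d$ have $\tau\le3^d$. Order the balls by increasing radius and compare volumes.
\end{itemize}
Moreover, $\tau(G_1\cup G_2)\le\tau(G_1)+\tau(G_2)$ for graphs on the same vertex set, because a set that spans no triangle in the union spans none in either graph. So $\tau$ stays constant if we overlay a constant number of these graphs and a graph of bounded arboricity. In all these cases we get $O(\log\log n)$ rounds. The algorithm sees only the edges, and needs no ordering, geometric representation or decomposition.

\paragraph{Comparison with MIS.} We improve only the matching half of the theorem of \cite{BDHK}. The same statement for MIS would have a much stronger consequence. A maximal matching of any graph is an MIS of its line graph, which has $\tau\le2$. So the statement would give an $O(\log\log n)$-round maximal matching algorithm for all graphs, with polynomial total space. Our result leaves the worst-case bound for general graphs unchanged.

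\subsection{The \MPC{} Model}

The input is a simple graph $G=(V,E)$ with $V=\{0,\dots,n-1\}$ and $m$ edges. We assume it has no isolated vertices, so $n\le2m$. The edges are spread arbitrarily over machines that hold $O(n^\epsilon)$ words of $O(\log n)$ bits each. In a round, each machine computes on its own data, and then sends and receives $O(n^\epsilon)$ words. As usual, local computation is limited in space but not in time. The \emph{total space} is the combined space of all machines.

Hidden constants, including those in exponents, may depend on the constant $\epsilon\in(0,1)$. Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least $1$. We write $e(H)$ for the number of edges of $H$, and set
\[
\tau=\tau(G),\qquad \ell=\lceil\log n\rceil,\qquad S=n^{\epsilon/2}.
\]
We may assume that $n$ exceeds a large constant, and in particular that $\ell\ge128$.

\subsection{Further Related Work}

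\noindent\textbf{Degree reduction on sparse graphs.} The algorithms of \cite{BDHK,GGJ,FGG} build on a \local{} procedure of Barenboim, Elkin, Pettie and Schneider \cite{BEPS}, in which low-degree vertices propose to high-degree neighbors. We use such proposals too. We also use an idea of \cite{BDHK}: the space of finished vertices is handed to the remaining ones, so that they can see further. Replacing random choices by short seeds, and searching over these seeds inside collected neighborhoods, follows \cite{CDP,FGG}. Partitioning the vertices to make a matching instance smaller was used by Czumaj et al.\ \cite{CLM}.

\medskip\noindent\textbf{Bounded neighborhood independence.} Matching on graphs whose neighborhoods contain no large independent set has been studied in sublinear time \cite{AS,MS}, in distributed models \cite{BO,MS}, and in the congested clique \cite{CEFH}. Bounded $\tau$ is a weaker assumption, since it also allows all trees and all chordal graphs. Maus et al.\ \cite{MRSS} give fast distributed algorithms for hyperbolic random graphs. We are not aware of an earlier $\mathrm{poly}(\log\log n)$-round truly sublinear algorithm for maximal matching on all chordal graphs, all claw-free graphs or all disk graphs.

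\medskip\noindent\textbf{Dense induced bipartite subgraphs.} Esperet, Kang and Thomass\'e \cite{EKT} observed that a dense graph with a small chromatic number has a dense induced bipartite subgraph. Lemma~\ref{lem:colors} is a version of this fact. Kwan, Letzter, Sudakov and Tran \cite{KLST} proved that a triangle-free graph of minimum degree $d$ has an induced bipartite subgraph of minimum degree $\Omega(\log d/\log\log d)$. We use their theorem only in Remark~\ref{rem:bip}.

\medskip\noindent\textbf{Lower bounds.} Under the one-cycle versus two-cycles conjecture, component-stable algorithms need $\Omega(\log\log n)$ rounds for maximal matching even on forests, where $\tau=1$; see \cite{GKU} and the discussion in \cite{GGJ}. This is evidence that our additive term is needed. It is not a proof, and our algorithm is not component-stable.

\section{Technical Overview}

We prove the following theorem.

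\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ be a constant. Let $G$ have $n$ vertices and $m$ edges, and let $\tau$ be the largest arboricity of a triangle-free induced subgraph of $G$. In \MPC{} with $O(n^\epsilon)$ space per machine and unrestricted local computation time, a maximal matching of $G$ can be computed
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item with high probability, in $O(\sqrt{\log\tau}\cdot\log\log\tau+\log\log n)$ rounds and $\Ot(m)$ total space;
\item deterministically, in $O(\log\tau+\log\log n)$ rounds and $\Ot(m+n^{1+\epsilon})$ total space.
\end{enumerate}
Neither algorithm needs to know $\tau$.
\end{theorem}

Both parts follow from one reduction, which can be placed in front of any algorithm for graphs of low arboricity.

\begin{theorem}\label{thm:reduction}
In the same setting, a deterministic algorithm finds a matching $M$ such that $G-V(M)$ has arboricity $(\tau\log n)^{O(1)}$. It takes $O(\log\log n)$ rounds and $O(m)$ total space, and does not need to know $\tau$.
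\end{theorem}

\begin{remark}\label{rem:bip}
Let $b$ be the largest arboricity of an induced \emph{bipartite} subgraph of $G$. Degeneracy is at least arboricity, so $G$ has a triangle-free induced subgraph of minimum degree at least $\tau$. The theorem of \cite{KLST} quoted above gives $b=\Omega(\log\tau/\log\log\tau)$, that is, $\log\tau=O(b\log b)$. Hence Theorem~\ref{thm:main}(a) takes $O(\sqrt b\,\log^{3/2}b+\log\log n)$ rounds. For constant $b$, both parts take $O(\log\log n)$ rounds.
\end{remark}

\begin{remark}
The matched vertices form a $2$-approximate minimum vertex cover, so the same bounds hold for that problem. We make no claim about $(1+\epsilon)$-approximate or weighted matching. The usual reductions for those problems delete edges, which can increase $\tau$.
\end{remark}

We now describe the ideas behind Theorem~\ref{thm:reduction}. Suppose that the maximum degree is $D$, and call a vertex heavy if its degree exceeds $D^{1-c}$ for a small constant $c$. In a graph of low arboricity, the heavy vertices span few edges. Most of them therefore have many light neighbors, and one round of proposals matches all but a $D^{-\Omega(1)}$ fraction. In our setting a heavy vertex may have only heavy neighbors. A step that matches a constant fraction of them would be far too slow.

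\paragraph{Matching away the triangles.} We split each neighborhood $N(v)$ into a set $L_v$ with a small chromatic number and a set $Q_v$ with no large independent set. Since $\tau$ is small, $L_v$ spans few edges. The set $Q_v$ has a different useful property: a maximal matching of \emph{any} subset of $Q_v$ leaves few vertices of that subset unmatched. So we sample some centers $v$, let each vertex join any center whose set $Q_v$ contains it, and match inside these clusters. It does not matter how the overlaps are resolved. Afterwards a typical set $Q_v$ has few unmatched vertices, whether or not $v$ was sampled. Thus few triangles remain, and since $\tau$ is small, few edges remain. At this point proposals work again.

\paragraph{Ignoring edges between pieces.} Lowering $D$ by a polynomial factor can take $\log\log n$ rounds, and this has to be done $\log\log n$ times. The algorithms of \cite{GGJ,FGG} avoid the product by pipelining. We use a different argument. A $k$-colorable induced subgraph of $G$ has arboricity at most $k\tau$. It is therefore enough to split the unmatched vertices into polylogarithmically many \emph{pieces}, each inducing a graph of low degree. The edges between pieces need no attention.

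In $O(1)$ rounds, each piece is split in two. One part has a smaller degree. The other has far fewer vertices, and so has more space per vertex. In either case we move toward simulating twice as many \local{} rounds at once. This binary recursion has depth $O(\log\log n)$, so it produces only polylogarithmically many pieces.

\paragraph{Optimizing the global memory.} The recursion needs $D^{16}$ words per vertex to start, while the input pays for only $D$. Also, $D$ may exceed the space of a machine. We therefore begin by hashing a piece into many parts of much smaller degree and running the local step inside each part. This lowers the chromatic number of most of the piece by a polynomial factor, and hence lowers its density as well. A constant number of such splits creates the space we need.

\section{Basic Algorithmic Tools for \MPC{}}

\subsection{Sorting and Hashing}

Sorting, prefix sums, predecessor search and summation by key take $O(1)$ deterministic rounds and linear total space (see \cite{GSZ} and \cite[Lemma~2.2]{FGG}). With them we can compute degrees, form induced subgraphs, and bring a record of $O(S)$ words to one machine. We can also answer a batch of requests for records, in space linear in the records and the answers. We use these operations without further comment. They can be run on many vertex-disjoint graphs at once, by adding the name of the graph to each key.

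We need two standard facts about hashing. Their proofs are in Section~\ref{sec:hash}.

\begin{lemma}\label{lem:seeds}
Let $D\ge\ell$ be a power of two. There is an explicit family of functions $h:V\to\{0,\dots,D-1\}$, indexed by $D^{12}$ seeds, such that the following hold for a uniformly random seed and every power of two $K\le D$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For each $u\in V$, the value $h(u)\bmod K$ is uniform.
\item For each $Y\subseteq V$ with $1\le|Y|\le D$ and all targets $t_u\in\{0,\dots,K-1\}$,
\[
\Pr[\,h(u)\bmod K\ne t_u\text{ for all }u\in Y\,]\le 2K/|Y|.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:partition}
Suppose we are given $O(\log n)$ vertex-disjoint subgraphs $H_i$ of $G$ and powers of two $K_i\le2^\ell$. In $O(1)$ deterministic rounds and $O(m)$ total space, each $V(H_i)$ can be partitioned into $K_i$ parts so that at most $e(H_i)/K_i$ edges of $H_i$ have both endpoints in the same part.
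\end{lemma}

\subsection{Growing Neighborhoods}

The \emph{$r$-hop} of a vertex $v$ is the subgraph formed by $v$ and all paths of length at most $r$ that start at $v$. If the maximum degree is at most $D$ and $D\ge2$, it has at most $2D^r$ edges. We say that the $r$-hops of $H$ are \emph{stored} if the $r$-hop of each vertex is held by a single machine. The next lemma is the usual graph exponentiation step.

\begin{lemma}\label{lem:hops}
Let $H$ have maximum degree at most $D$, where $D\ge2$ and $D^{2r}\le S$, and suppose its $r$-hops are stored. With $O(1)$ rounds and $O(D^{2r})$ words per vertex, we can store the $2r$-hops of $H$. Within the same bounds we can store the $r$-hops of $H[U]$ for a given set $U$.
\end{lemma}

\begin{proof}
The $2r$-hop of $v$ is the union of the $r$-hops of the vertices in its $r$-hop. So $v$ requests $O(D^r)$ records of $O(D^r)$ words each. For the second claim, each $v\in U$ asks which vertices of its $r$-hop lie in $U$, and keeps the paths that stay in $U$.
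\end{proof}

The $1$-hops are obtained by sorting. So if $D^{16}\le S$, the $8$-hops can be stored from scratch with $O(1)$ rounds and $O(D^{16})$ words per vertex.

\section{Blind Coordination over All Seeds}

In the blind coordination technique of \cite{BDHK}, each vertex replays several rounds of a local algorithm inside its stored neighborhood. We need a version that also chooses the random bits, as in \cite{CDP,FGG}.

In a \local{} algorithm, a vertex initially knows its ID and the global parameters, and in each round it broadcasts a message to its neighbors. By induction, its state after $r$ rounds is determined by its $r$-hop.

\begin{definition}
A \emph{seeded rule} for degree $D$ is a list of $D^{12}$ deterministic \local{} algorithms, one for each seed. On a graph of maximum degree at most $D$, each of them computes a matching in seven rounds, using $O(D^2)$ words per vertex. To \emph{apply} a seed is to run its algorithm and delete the matched vertices.
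\end{definition}

\begin{lemma}\label{lem:blind}
Fix a seeded rule for degree $D\ge2$, a threshold $\theta$, and an integer $j\ge1$ with $D^{16j}\le S$. Let $H$ have maximum degree at most $D$, and suppose its $8j$-hops are stored. Among all sequences of $j$ seeds, we can find and apply one that leaves the fewest vertices of degree above $\theta$, and store the $8j$-hops of the remaining graph. This takes $O(1)$ deterministic rounds and $O(D^{16j})$ words per vertex.
\end{lemma}

\begin{proof}
Applying $j$ seeds and then computing degrees takes $7j+1\le8j$ rounds of \local{}, in which deleted vertices stay silent. So for each of the $D^{12j}$ sequences, the machine holding $v$ can decide whether $v$ remains with degree above $\theta$. It treats the sequences one at a time, in $O(D^{8j+2})$ words of working space. We sum these indicators over all $v$, separately for each sequence, and announce a sequence with the smallest sum. Each vertex then computes its partner under this sequence, if it has one. Finally, Lemma~\ref{lem:hops} updates the hops.
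\end{proof}

\section{A Fast \MPC{} Algorithm for Maximal Matching}

Section~\ref{sec:sparse} gives two conditions under which a graph with small $\tau$ is sparse. Section~\ref{sec:step} uses them to design a seeded rule. Section~\ref{sec:warm} proves Theorem~\ref{thm:reduction} when spare space is available, and Section~\ref{sec:mainalg} removes this assumption.

We use two immediate properties of $\tau$ throughout. It does not increase when we pass to an induced subgraph. For a disjoint union of graphs, it is the maximum over these graphs.

\subsection{Graphs with Few Colors or Few Triangles}\label{sec:sparse}

\begin{lemma}\label{lem:colors}
If $H$ is $k$-colorable, then $\alpha(H)\le k\,\tau(H)$. In particular, $e(H)\le k\,\tau(H)\,|V(H)|$.
\end{lemma}

\begin{proof}
Index the color classes $V_i$ by $i\in\mathbb{Z}_k$. Fix $c\in\mathbb{Z}_k$ and consider the edges whose endpoints have colors summing to $c$. They form a vertex-disjoint union of the induced bipartite graphs $H[V_i\cup V_{c-i}]$. So $\tau(H)$ forests cover them. Now sum over $c$.
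\end{proof}

The second lemma is a standard sampling and deletion argument.

\begin{lemma}\label{lem:triangles}
Let $H$ have $N$ vertices, $t$ triangles and maximum degree at most $D$. For every $y\in[1,D]$,
\[
e(H)\le\frac{\tau(H)\,ND}{y}+\frac{6ty^2}{D}.
\]
\end{lemma}

\begin{proof}
Sample each vertex independently with probability $p=y/D$. Then delete every vertex that lies in a fully sampled triangle. What is left is a triangle-free induced subgraph, so its expected number of edges is at most $\tau(H)pN$.

A sampled edge is lost only if it meets a sampled triangle. Fix a triangle. It has three edges of its own, and is sampled with probability $p^3$. At most $3D$ further edges meet it, and each is sampled together with it with probability $p^4$. Hence
\[
p^2e(H)-3tp^3(1+pD)\le\tau(H)pN.
\]
Divide by $p^2$ and use $1+pD\le2y$.
\end{proof}

\subsection{A Partial Degree Reduction Lemma for Dense Graphs}\label{sec:step}

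For a power of two $D$, let $x(D)$ be the largest power of two with $x(D)^{64}\le D$. Call $D$ \emph{admissible} if $x(D)\ge\ell$. In this subsection $D$ is admissible, and
\[
x=x(D),\qquad w=x^{20},\qquad s=D/w^2.
\]
Then $x\ge128$ and $x^{64}\le D<(2x)^{64}\le x^{128}$. The numbers $s$, $D/w$ and $D/x^3$ are all powers of two. A vertex is \emph{heavy} if its degree in the current graph exceeds $D/x$.

\begin{algo}[One step of degree reduction]\label{alg:step}
The input is a graph $H$ of maximum degree at most $D$ and a function $h$ from Lemma~\ref{lem:seeds}. All free choices are resolved by a fixed rule on the IDs.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item Let $X$ consist of the heavy vertices and the vertices with more than $D/x^3$ heavy neighbors.
\item Each $v\in X$ starts with $L_v=\emptyset$ and $Q_v=N(v)\cap X$. While $Q_v$ contains an independent set of size $s$, it moves one such set from $Q_v$ to $L_v$.
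\item A vertex $v\in X$ is a \emph{center} if $h(v)\bmod(D/w)=0$. Each vertex that lies in $Q_v$ for some center $v$ joins one such center. Each center computes a maximal matching of the subgraph induced by the vertices that joined it.
\item Each $u\notin X$ numbers its heavy neighbors $0,1,2,\dots$ in order of ID. It proposes to the one numbered $h(u)\bmod(D/x^3)$, if there is one. Each heavy vertex that was not matched in step (3) and receives a proposal is matched to one of its proposers.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:isrule}
Algorithm~\ref{alg:step} is a seeded rule for degree $D$.
\end{lemma}

\begin{proof}
The clusters of step (3) are disjoint subsets of $X$. In step (4), a vertex outside $X$ proposes at most once, and a vertex of $X$ accepts at most once and only if it is still unmatched. So the output is a matching.

In round 1 each vertex learns its neighbors, and in round 2 it learns which of them are heavy. In round 3 it learns their adjacency lists and which of them lie in $X$; this suffices for step (2). In round 4 the centers announce their sets $Q_v$, in round 5 the vertices announce their choices, and in round 6 the centers announce their matchings. Proposals are also sent in round 6, and are accepted in round 7. No vertex needs more than $O(D^2)$ words, including for the exhaustive search in step (2).
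\end{proof}

The next lemma takes the place of the arboricity assumption. Note that $X$ and the sets $L_v$ and $Q_v$ do not depend on the seed.

\begin{lemma}\label{lem:sparsify}
Suppose $\tau(H)\le x$. Let $R$ be the set of vertices of $X$ that are unmatched after step (3). For a uniformly random seed,
\[
\E[e(H[R])]\le 9|X|D/x^6.
\]
\end{lemma}

\begin{proof}
For $u\in X$ let $Y_u=\{v\in X:u\in Q_v\}$. This is a subset of $N(u)$, so $|Y_u|\le D$. We first bound
\[
Z=\sum_{v\in X}|Q_v\cap R|=\sum_{u\in R}|Y_u|.
\]
If $Y_u\ne\emptyset$, then by Lemma~\ref{lem:seeds}(b) it contains no center with probability at most $2(D/w)/|Y_u|$. So the vertices that join no center contribute at most $2|X|D/w$ to $\E[Z]$.

The vertices that join a center $v$ and stay unmatched form an independent subset of $Q_v$. There are fewer than $s$ of them, so they contribute at most $sD$ to $Z$. By Lemma~\ref{lem:seeds}(a), the expected number of centers is $|X|w/D$. Therefore
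\[
\E[Z]\le\frac{2|X|D}{w}+\frac{|X|w}{D}\cdot sD=\frac{3|X|D}{w}.
\]

Next we bound the number $t$ of triangles in $H[R]$. Each $L_v$ is a union of at most $D/s=w^2$ independent sets. By Lemma~\ref{lem:colors}, it spans at most $w^2xD$ edges. This is at most $D^2/w$, because $w^3x=x^{61}\le D$. In a triangle of $H[R]$ through $v$, the edge opposite to $v$ either lies inside $L_v$ or has an endpoint in $Q_v\cap R$. Summing over $v$ gives $3t\le|X|D^2/w+DZ$, and so
\[
\E[t]\le\frac{4|X|D^2}{3w}.
\]

Finally, apply Lemma~\ref{lem:triangles} to $H[R]$ with $y=x^7$ and take expectations:
\[
\E[e(H[R])]\le\frac{x|X|D}{x^7}+\frac{6x^{14}}{D}\cdot\frac{4|X|D^2}{3x^{20}}=\frac{9|X|D}{x^6}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:heavy}
Suppose $\tau(H)\le x$ and $H$ has $k$ heavy vertices. Then some seed leaves at most $k/x$ heavy vertices when it is applied.
\end{lemma}

\begin{proof}
Choose the seed uniformly at random. The degrees of the heavy vertices sum to at most $kD$, so $|X|\le k+kx^3\le2kx^3$. Lemma~\ref{lem:sparsify} then gives $\E[e(H[R])]\le18kD/x^3$.

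Let $v$ be heavy after the step. Then $v$ was heavy before, lies in $R$, and received no proposal. Each of its remaining neighbors is in $R$ or outside $X$. So $v$ has more than $D/(2x)$ neighbors in $R$, or more than $D/(2x)$ neighbors outside $X$.

At most $4x\cdot e(H[R])/D$ vertices of $R$ have more than $D/(2x)$ neighbors in $R$. In expectation this is at most $72k/x^2$.

Now fix a heavy vertex $v$ of $H$ for which $Y=N(v)\setminus X$ has more than $D/(2x)$ elements. Each $u\in Y$ has at most $D/x^3$ heavy neighbors, so it gives $v$ a number $t_u<D/x^3$. Neither $Y$ nor these numbers depend on the seed. By Lemma~\ref{lem:seeds}(b), $v$ receives no proposal with probability at most $2(D/x^3)/|Y|\le4/x^2$.

So the expected number of heavy vertices after the step is at most $76k/x^2\le k/x$.
\end{proof}

The remaining graph is an induced subgraph of $H$, so Lemma~\ref{lem:heavy} can be applied to it again. Hence some sequence of $j$ seeds leaves at most $k/x^j$ heavy vertices. Lemma~\ref{lem:blind} with $\theta=D/x$ finds a sequence that is at least as good. This proves the following.

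\begin{corollary}\label{cor:batch}
Let $D$ be admissible and $D^{16j}\le S$. Let $H$ have maximum degree at most $D$, and suppose its $8j$-hops are stored. With $O(1)$ deterministic rounds and $O(D^{16j})$ words per vertex, we can find a matching, delete its vertices, and store the $8j$-hops of the remaining graph. If $\tau(H)\le x(D)$, the number of heavy vertices drops by a factor of at least $x(D)^j$.
\end{corollary}

\subsection{Warm-Up: An Algorithm with Space to Spare}\label{sec:warm}

A \emph{piece} is a pair $(U,D)$, where $U$ is a set of unmatched vertices, $D\le2^\ell$ is a power of two, and $G[U]$ has maximum degree at most $D$. The pieces we hold at any time are vertex-disjoint, so matchings found in different pieces never conflict. Empty pieces are dropped. To \emph{freeze} a piece is to stop working on it, and the other pieces are \emph{active}. A piece is \emph{small} if $D\le(\tau\ell)^{C}$, where $C=C(\epsilon)$ is a sufficiently large constant. We will freeze only small pieces.

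\begin{lemma}\label{lem:warm}
Let $(U_1,D_1),\dots,(U_q,D_q)$ be disjoint pieces with $D_i^{16}\le S$ for all $i$. We can find a matching inside them, and partition their unmatched vertices into at most $q\log^{O(1)}n$ small pieces. This takes $O(\log\log n)$ deterministic rounds and $O(m+\sum_i|U_i|D_i^{16})$ total space.
\end{lemma}

\begin{proof}
A piece whose bound $D$ is not admissible is frozen as soon as it appears. It is small, since $D<(2\ell)^{64}$.

Each active piece $(U,D)$ has an \emph{allowance} $W$ with $D^{16}\le W\le S$. Let $j$ be the largest power of two with $D^{16j}\le W$, so that
\begin{equation}\label{eq:allow}
D^{16j}\le W<D^{32j}.
\end{equation}
We keep the $8j$-hops of $G[U]$ stored. Initially $W=D^{16}$ and $j=1$. In one \emph{phase}, every active piece does the following, with $x=x(D)$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Apply Corollary~\ref{cor:batch} to $G[U]$ a total of $2^{13}$ times. Let $U^+$ be the set of heavy vertices that remain, and let $U^-$ be the set of other unmatched vertices of $U$.
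\item If $|U^+|>|U|/W^2$, freeze the piece $(U^-\cup U^+,D)$.
\item Otherwise replace the piece by two children. The \emph{light child} is $(U^-,D/x)$, with allowance $W$. The \emph{heavy child} is $(U^+,D)$, with allowance $\min\{W^2,S\}$.
\end{enumerate}

\emph{Frozen pieces are small.} Suppose $\tau\le x$. Using $x^{128}\ge D$ and \eqref{eq:allow}, we get
\[
|U^+|\le|U|/x^{2^{13}j}\le|U|/D^{64j}\le|U|/W^2.
\]
So a piece frozen in (ii) has $x<\tau$, and hence $D<\tau^{128}$.

\emph{A phase takes $O(1)$ rounds.} It only remains to store the hops of the children. Let an active child have parameters $D'$, $W'$ and $j'$. Since $D'\le D$ and $W'\ge W$, we have $j'\ge j$. We also have $W'<(D')^{64j}$. For the light child this follows from \eqref{eq:allow} and $D'\ge\sqrt D$, and for the heavy child from \eqref{eq:allow} and $W'\le W^2$. Thus $j'<4j$, so $j'\in\{j,2j\}$. By Lemma~\ref{lem:hops} we restrict the hops to the child, and double them once if needed. In total, a phase uses $O(W)$ words per vertex of the parent and $O(W')$ words per vertex of each child.

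\emph{There are $O(\log\log n)$ phases.} Follow a chain of active pieces, each a child of the one before. Along the chain, $D$ and $|U|$ never increase, and $W$ never decreases. A step to a light child multiplies $\log D$ by at most $127/128$. Since $1\le\log D\le\ell$, there are $O(\log\ell)$ such steps. After $\lceil\log\ell\rceil$ steps to a heavy child, the allowance equals $S$. Each later step to a heavy child divides $|U|$ by at least $S^2=n^\epsilon$, so there are at most $1/\epsilon$ of those. Hence the chain has length $O(\log\log n)$. A phase at most doubles the number of pieces, so we end with at most $q\log^{O(1)}n$ of them.

\emph{Total space.} Let $\Phi$ be the sum of $|U|W$ over the active pieces. Initially $\Phi\le\sum_i|U_i|D_i^{16}$. The two children of a piece contribute at most
\[
|U^-|W+|U^+|W^2\le|U|W+|U|\le(1+1/\ell)\,|U|W.
\]
So $\Phi$ grows by a factor of $(1+1/\ell)^{O(\log\ell)}=O(1)$ over the whole run. Every phase therefore fits in the claimed total space. No vertex needs more than $O(S)$ words, so the local space is respected too.
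\end{proof}

\subsection{The Main Algorithm}\label{sec:mainalg}

We now create the space that Lemma~\ref{lem:warm} needs. The tool is a split that uses only $O(D)$ words per vertex, and that works even when $D$ exceeds the space of a machine. Let $\eta=\epsilon/2^{16}$.

\begin{lemma}\label{lem:split}
Suppose we hold $O(\log n)$ disjoint pieces with $\sum|U|D=O(m)$. In $O(1)$ deterministic rounds and $O(m)$ total space, we can find a matching in each piece $(U,D)$ and then do one of the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Freeze its unmatched vertices as one small piece.
\item Partition its unmatched vertices into a \emph{light child} $(U^-,D^-)$ with $D^-\le D^{1-\eta}$ and a \emph{heavy child} $(U^+,D)$ with $|U^+|\le|U|/D^\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be the largest power of two with $z^{4096}\le\min\{D,S\}$. Since $D\le n^2$, we have $\min\{D,S\}\ge D^{\epsilon/4}$. Therefore
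\begin{equation}\label{eq:z}
2z>D^{4\eta}.
\end{equation}
If $z<\ell$, the piece is small by \eqref{eq:z}, and we freeze it. Otherwise set $d=z^{256}$ and $K=Dz/d$. Then $K\le D$ is a power of two, $x(d)=z^4$, and $d$ is admissible.

Use Lemma~\ref{lem:partition} to partition $U$ into $K$ parts. Call an edge of $G[U]$ \emph{internal} if its endpoints lie in the same part. There are at most $|U|D/(2K)=|U|d/(2z)$ internal edges. Let $A$ be the set of vertices with more than $d$ internal edges, so $|A|\le|U|/z$.

Let $H$ be the graph of internal edges on $U\setminus A$. It has maximum degree at most $d$. It is a disjoint union of induced subgraphs of $G$, so $\tau(H)\le\tau$. Store its $8$-hops and apply Corollary~\ref{cor:batch} once, with degree bound $d$ and $j=1$. Since $d^{16}=z^{4096}\le\min\{D,S\}$, this is allowed and uses $O(D)$ words per vertex.

Among the unmatched vertices of $H$, let $B$ consist of those with more than $d/z^4$ unmatched neighbors in $H$, and let $F$ consist of the rest. Let $U^-$ be the set of vertices of degree at most $D/z$ in $G[F]$, and put $D^-=D/z$. Let $U^+$ contain all other unmatched vertices of $U$, so that $U^+=A\cup B\cup(F\setminus U^-)$.

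We claim that if $\tau\le z$, then $|U^+|\le|U|/\sqrt z$. Corollary~\ref{cor:batch} gives $|B|\le|U|/z^4$. The vertices of $F$ in any one part induce a graph of maximum degree at most $d/z^4$. With a separate palette for each part, $G[F]$ can therefore be colored with
\[
K(d/z^4+1)\le2D/z^3
\]
colors. By Lemma~\ref{lem:colors}, $e(G[F])\le2D|U|/z^2$. Hence $|F\setminus U^-|\le4|U|/z$. In total, $|U^+|\le6|U|/z\le|U|/\sqrt z$, as claimed.

The algorithm tests whether $|U^+|\le|U|/\sqrt z$. If the test fails, then $z<\tau$, so the piece is small by \eqref{eq:z}, and we take option (a). If it succeeds, we take option (b). The two bounds in (b) hold because $z^2\ge2z>D^{4\eta}$, and so $\sqrt z\ge D^\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
For $0\le i\le\ell$, let $V_i$ be the set of vertices whose degree in $G$ lies in $(2^{i-1},2^i]$. We start with the pieces $(V_i,2^i)$. They satisfy $\sum_i|V_i|2^i\le4m$.

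Choose a constant integer $T$ with $(1-\eta)^T\le\epsilon/64$ and $\eta T\ge32/\epsilon$. Apply Lemma~\ref{lem:split} to all active pieces, $2T$ times in succession. The sum of $|U|D$ never increases, and there are never more than $4^T(\ell+1)=O(\log n)$ pieces. So this takes $O(1)$ rounds and $O(m)$ total space.

Let $(U,D)$ be a piece that is still active and descends from $(V_i,2^i)$. We claim that
\begin{equation}\label{eq:room}
D^{16}\le S\qquad\text{and}\qquad|U|D^{16}\le|V_i|2^i.
\end{equation}
Of the $2T$ steps that led to this piece, at least $T$ went to a light child or at least $T$ went to a heavy child.
\begin{itemize}[itemsep=2pt]
\item In the first case $D\le(2^i)^{\epsilon/64}$. So $D^{16}\le(2^i)^{\epsilon/4}\le\min\{2^i,S\}$, and \eqref{eq:room} follows.
\item In the second case, each of these steps was taken with a degree bound of at least $D$. So $1\le|U|\le|V_i|/D^{32/\epsilon}$. This gives $D^{16}\le n^{\epsilon/2}=S$ and $|U|D^{16}\le|V_i|$.
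\end{itemize}

Each $V_i$ has at most $4^T$ active descendants. By \eqref{eq:room}, the sum of $|U|D^{16}$ over the active pieces is thus $O(m)$. We apply Lemma~\ref{lem:warm} to them, which takes $O(\log\log n)$ rounds and $O(m)$ total space.

Let $M$ be the union of all matchings found. Every vertex of $G-V(M)$ now lies in one of $\log^{O(1)}n$ small pieces. A piece $(U,D)$ can be colored with $D+1$ colors, so $G-V(M)$ has chromatic number $(\tau\log n)^{O(1)}$. By Lemma~\ref{lem:colors}, its arboricity is $(\tau\log n)^{O(1)}$ as well. The value of $\tau$ was used only in the analysis.
\end{proof}

To finish, we use two published algorithms.

\begin{lemma}[{\cite[Theorem~1]{GGJ} and \cite[Theorem~1.2]{FGG}}]\label{lem:known}
Let $\epsilon\in(0,1)$ be a constant. With $O(n^\epsilon)$ space per machine, a maximal matching of a graph of arboricity at most $\lambda$ can be computed
\begin{enumerate}[label=(\alph*),itemsep=0pt]
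\item with high probability, in $O(\sqrt{\log\lambda}\cdot\log\log\lambda+\log\log n)$ rounds and $\Ot(m+n)$ total space;
\item deterministically, in $O(\log\lambda+\log\log n)$ rounds and $O(m+n^{1+\epsilon})$ total space.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $M$ by Theorem~\ref{thm:reduction}, and compute a maximal matching $M'$ of $G-V(M)$ by Lemma~\ref{lem:known}. Then $M\cup M'$ is a maximal matching of $G$.

To avoid knowing the arboricity, we run Lemma~\ref{lem:known} in parallel for $\lambda=1,2,4,\dots,2^\ell$. We abort any copy that would exceed its space, and stop as soon as some copy returns a maximal matching, which can be checked in $O(1)$ rounds. This multiplies the total space by $O(\log n)$.

One of the guesses is a valid bound with $\log\lambda=O(\log\tau+\log\log n)$. This gives part (b) at once. For part (a), if $\tau\ge\log n$, then $\log\lambda=O(\log\tau)$. Otherwise $\log\lambda=O(\log\log n)$, and so $\sqrt{\log\lambda}\cdot\log\log\lambda=O(\log\log n)$.
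\end{proof}

\begin{remark}[Local running time]
Step (2) of Algorithm~\ref{alg:step} is the only part of the reduction that takes superpolynomial local time. It can be replaced by any deterministic $\rho$-approximation for maximum independent set on induced subgraphs of $G$ that fits in the $O(D^2)$ words allowed, provided $\rho\le\ell$. We move the output of the approximation to $L_v$ for as long as it has size at least $s/\rho$. At the end, $Q_v$ still has no independent set of size $s$, and $L_v$ is a union of at most $\rho w^2$ independent sets. The proof of Lemma~\ref{lem:sparsify} goes through, because $\rho w^3x\le x^{62}\le D$.

Suppose the inductive independence number is at most a given constant $\beta$. A witnessing order can then be found in polynomial time, by repeatedly removing a vertex with no $\beta+1$ independent neighbors. The greedy independent set in this order is a $\beta$-approximation \cite{YB}. So the reduction has polynomial local time on chordal graphs, claw-free graphs and ball graphs of fixed dimension.
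\end{remark}

\section{Hashing}\label{sec:hash}

It remains to prove the two hashing lemmas. We represent the elements of a field of characteristic two as bit strings, so that addition is bitwise.

\begin{proof}[Proof of Lemma~\ref{lem:seeds}]
Let $\mathbb{F}$ be the field with $D^4$ elements. For a vertex $u$, let $f_u$ be the polynomial of degree less than $\ell$ whose coefficients are the bits of $u$. A seed is a triple $(\xi,a,b)\in\mathbb{F}^3$. We let $h(u)$ be the number formed by the lowest $\log D$ bits of $af_u(\xi)+b$. Part (a) holds because $b$ is uniform.

For part (b), note that two distinct polynomials $f_u$ and $f_v$ agree on fewer than $\ell\le D$ points. So the values $f_u(\xi)$ for $u\in Y$ are distinct, except with probability at most
\[
\binom D2\frac{D}{D^4}\le\frac1D\le\frac K{|Y|}.
\]
Fix a $\xi$ for which they are distinct. Then the values $h(u)\bmod K$ for $u\in Y$ are uniform and pairwise independent. The number of vertices of $Y$ that hit their target has mean $|Y|/K$ and variance at most $|Y|/K$. By Chebyshev's inequality, it is zero with probability at most $K/|Y|$. Adding the two probabilities proves (b).
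\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
View the vertices as elements of the field with $2^\ell$ elements. For a field element $a_i$, assign $u\in V(H_i)$ to the part named by the lowest $\log K_i$ bits of $a_iu$. If $a_i$ is uniform and $u\ne v$, then $a_i(u-v)$ is uniform. So the expected number of edges inside parts is $e(H_i)/K_i$.

We find a value of $a_i$ that is no worse than the average by the method of conditional expectations, as in \cite{CDP}. We fix up to $\lceil\epsilon\ell/4\rceil$ bits at a time. For each $i$ and each value of the next block of bits, a machine counts the pairs consisting of one of its edges of $H_i$ and a completion of $a_i$ that puts this edge inside a part. These counts form a vector of $O(n^{\epsilon/4}\log n)=O(n^{\epsilon/2})$ words. The vectors are summed in $O(1)$ rounds along a tree of machines with fan-in $n^{\epsilon/2}$. For each $i$, the root announces a block with the smallest count. The conditional expectation never increases, and all bits are fixed after $O(1/\epsilon)$ blocks.
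\end{proof}

\end{document}
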